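# Finding the Class Hierarchy with the Largest Geometric Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

In large margin hierarchical classification, the geometric margin is defined with respect to a given tree over the $k$ classes. This paper asks how nearly one can find the tree whose margin is largest. We propose a method that repeatedly trains a multiclass support vector machine and merges two groups of classes selected by the dual solution. In polynomial time it attains the optimal margin within a factor $k-1$ deterministically, and within a factor $O(k/\log k)$ with randomization. The order $k/\log k$ is optimal under the randomized exponential time hypothesis, and a factor $k^{1-\varepsilon}$ is NP-hard. Nodes with many children are indispensable: unless P = NP, no polynomial-time method that returns binary trees comes within a factor $2^{k^c}$ of the best binary tree, for any constant $c$.

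**Keywords:** approximation algorithms, class hierarchy, hardness of approximation, margins, multi-class classification

## 1. Introduction

Classes of genes, documents and images are often arranged in a tree, and an instance is classified by descending from the root. Wang, Shen and Pan (2011) defined functional and geometric margins for this rule, in which only siblings are compared and a node may have any number of children. They take the tree to be given and correct. When no reliable tree is available, their definition suggests choosing the tree with the largest geometric margin. The choice matters: with three classes, the ratio between the margins of two trees can already be arbitrarily large.

Earlier work on constructing a tree follows two main approaches. The first clusters the classes by a pairwise statistic, such as a confusion matrix (Bengio et al., 2010) or the pairwise margins (Tibshirani and Hastie, 2007). The second seeks the two-way split of largest margin at each node, either by an exact search that is exponential in the worst case (Tibshirani and Hastie, 2007) or through a relaxation (Yang and Tsang, 2011).

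On the theoretical side, Daniely et al. (2012) showed that flat linear classifiers can imitate trees of linear classifiers, with no guarantee on the margin. Karnin et al. (2012) studied the related unsupervised problem of finding the hyperplane through the origin that is furthest from a point set. They gave algorithms exponential in the inverse squared margin and ruled out an approximation scheme. To our knowledge, no polynomial-time method was known to approximate the best hierarchical margin within any function of $k$, and no hardness result was known for this problem.

This article determines the order of the best approximation ratio attainable in polynomial time. The upper bound rests on one observation. If a multiclass support vector machine (SVM) has a much smaller margin than some grouping of its classes, then its dual weights concentrate on pairs of classes within the same group. The lower bound encodes a Boolean formula in a sample so that any split of large margin yields short lists of hash values, from which a satisfying assignment can be recovered. It does not use the PCP theorem.

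Section 2 states the problem. Section 3 presents the method and its guarantee, and Section 4 gives two examples. Section 5 contains the lower bounds, and Section 6 a discussion. Constructions and proofs are in the Appendix.

## 2. The Margin of a Hierarchy

Let $(x_i,y_i)_{i=1}^n$ be a sample with $x_i\in\mathbb Q^q$ and $y_i\in\{1,\dots,k\}$, in which every class occurs and $k\ge2$. Write $C_y$ for the set of inputs of class $y$. A *hierarchy* $\mathcal H$ is a rooted tree whose leaves are the classes and whose non-leaf nodes have at least two children. It is *binary* if they all have exactly two, and *flat* if every leaf is a child of the root.

Each non-root node $j$ carries a function $f_j(x)=w_j^Tx+b_j$. Let $sib(t)$ denote the siblings of $t$ and $anc(y)$ the ancestors of $y$. The functional margin of Wang et al. (2011) is
$$u_{min}(f(x),y)=\min\{f_t(x)-f_j(x):\ t\in anc(y)\cup\{y\},\ j\in sib(t)\}.$$
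With $\|\cdot\|$ the Euclidean norm, define
$$\gamma(\mathcal H)=\max\Big\{\min_i u_{min}(f(x_i),y_i):\ \|w_j-w_t\|\le1\text{ for all siblings }j,t\Big\},\qquad \gamma^*=\max_{\mathcal H}\gamma(\mathcal H).$$
Their geometric margin is the least distance between the hyperplanes $f_j-f_t=\pm1$ over siblings $j,t$. When $\gamma(\mathcal H)>0$, rescaling shows that the maximum of this distance subject to $u_{min}\ge1$ on the sample is $2\gamma(\mathcal H)$.

An algorithm has *ratio* $\rho$ if it returns a hierarchy with $\gamma(\mathcal H)\ge\gamma^*/\rho$. A randomized algorithm must do so with probability at least $2/3$. Logarithms written $\log$ are to base two.

## 3. Proposed Method

### 3.1 Splits

A *split* $\Pi$ of a set $S$ of classes is a partition of $S$ into at least two blocks. A *comparison* is a pair $(i,B)$ with $y_i\in S$ and $B\in\Pi$ different from the block $B(i)$ containing $y_i$. The margin of the split is
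$$\gamma(\Pi)=\max_f\ \min_{(i,B)}\ \{f_{B(i)}(x_i)-f_B(x_i)\},\tag{1}$$
where $f=(f_B)_{B\in\Pi}$ ranges over affine functions with $\|w_B-w_{B'}\|\le1$ for all $B,B'$. This is a hard-margin multiclass SVM whose classes are the blocks. Taking $f=0$ shows that $\gamma(\Pi)\ge0$.

Each non-leaf node of $\mathcal H$ splits the classes below it, and different nodes involve different functions. Hence $\gamma(\mathcal H)$ is the least margin of these splits. Let $\sigma(S)$ be the largest margin of any split of $S$.

**Lemma 1** *$\gamma^*=\min_{|S|\ge2}\sigma(S)$.*

It therefore suffices to find a nearly best split of a given set and to recurse on its blocks.

### 3.2 Dual Weights

Let $R\ge\max_i\|x_i\|$. If $f$ has nonnegative margin, then $f_B-f_{B'}$ vanishes somewhere in the ball of radius $R$, so $|b_B-b_{B'}|\le R$. We may add these constraints and $\sum_Bf_B=0$ to (1) without changing its value. The feasible set is then compact and convex. By the minimax theorem, there is a probability distribution $\pi$ on comparisons such that
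$$\sum_{(i,B)}\pi(i,B)\{f_{B(i)}(x_i)-f_B(x_i)\}\le\gamma(\Pi)\quad\text{for every feasible }f.\tag{2}$$
These are the normalized dual weights of the support vectors. Through the map $(i,B)\mapsto\{B(i),B\}$, we also regard $\pi$ as a distribution on pairs of blocks.

**Lemma 2** *Let $\Pi$ and $\Pi'$ be splits of $S$ such that $\Pi$ refines $\Pi'$ and $\gamma(\Pi')>0$. Under the dual weights of $\Pi$, the pairs whose members lie in different blocks of $\Pi'$ have total probability at most $\gamma(\Pi)/\gamma(\Pi')$.*

### 3.3 Maximization

A *run* on $S$ starts from the split into single classes. It solves (1), merges two blocks, and repeats until it has solved (1) for a split with two blocks. It returns the best split it has seen. We consider two merging rules.

* **Random rule.** Merge a pair of blocks drawn from $\pi$.
* **Deterministic rule.** View $\pi$ as edge weights on the complete graph of blocks. Merge a pair for which the minimum weight of a cut separating the pair is largest.

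To build a hierarchy, take the best split found in a prescribed number of independent runs on $\{1,\dots,k\}$, and recurse on every block containing at least two classes.

**Theorem 1** *(a) With one run per node, the deterministic rule has ratio $k-1$ and solves at most $k^2$ problems of the form (1).*

*(b) Let $\rho\ge2$ and $0<\alpha<1$. With $\lceil4^{k/\rho}\ln(k/\alpha)\rceil$ runs per node, the random rule returns a hierarchy of margin at least $\gamma^*/\rho$ with probability at least $1-\alpha$. In particular, for every constant $c>0$, the ratio $\max(2,ck/\log k)$ is attained in polynomial time.*

The random rule is modelled on the contraction algorithm of Karger (1993), with the edge weights recomputed from the SVM after each merge. A similar exchange of repetitions for a logarithmic factor appears in Berman and Karpinski (2002) for the nearest codeword problem. The cut-counting argument in the proof of (a) is standard; see Benczúr and Karger (1996).

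Theorem 1 is stated for exact solutions of the convex program (1). Solving it to duality gap $\tau$ takes time polynomial in the input length and $\log(1/\tau)$, and lowers the guarantee by at most $\tau$. A positive $\gamma^*$ is at least $2^{-\mathrm{poly}}$ in the input length, because separability with functional margin one is a system of linear inequalities. The loss can therefore be made negligible. The proof applies equally to kernel learning, since the data enter only through (1).

## 4. Examples

The following examples show that neither flat nor binary hierarchies suffice.

**Example 1.** In the plane, let $C_1=\{(\pm L,-1)\}$, $C_2=\{(-1,1)\}$ and $C_3=\{(1,1)\}$. The hierarchy that first separates class 1 has margin 1.

Now consider a solution of (1) for the flat split. For $y=2,3$, the function $f_y-f_1$ is 1-Lipschitz and nonnegative on $C_y$, so it is at least $-\sqrt5$ at $(0,-1)$. It is nonpositive on $C_1$, so its horizontal slope is at most $\sqrt5/L$ in absolute value. The horizontal slope of $f_3-f_2$, and hence the flat margin, is thus below $5/L$. By Lemma 2, the random rule merges classes 2 and 3 with probability at least $1-5/L$.

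**Example 2.** In $\mathbb R^3$, let $C_y=\{e_y-(1,1,1)\}\cup\{e_y-3e_j:j\ne y\}$ for $y=1,2,3$. The functions $f_y(x)=e_y^Tx/\sqrt2$ give the flat hierarchy a margin of at least $1/\sqrt2$. However, $(0,-1,-1)\in C_1$ is the midpoint of $(0,1,-3)\in C_2$ and $(0,-3,1)\in C_3$. By symmetry, every binary hierarchy has margin zero.

## 5. Computational Theory

### 5.1 NP-hardness

**Theorem 2** *Fix $0<\varepsilon<1$ and an integer $c\ge1$. It is NP-hard to distinguish the following two cases.*

*(i) Some binary hierarchy of depth at most $2+\lceil\log k\rceil$ has margin at least $1/3$.*

*(ii) Every hierarchy has margin less than $k^{-(1-\varepsilon)}$, and every hierarchy whose root has at most $k^{1-\varepsilon}$ children has margin at most $2^{-k^c}$.*

**Corollary 1** *Suppose that P $\ne$ NP. No deterministic polynomial-time algorithm has ratio $k^{1-\varepsilon}$. Moreover, no such algorithm always returns a binary hierarchy whose margin is within a factor $2^{k^c}$ of that of the best binary hierarchy.*

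The second statement covers every deterministic polynomial-time construction of binary trees, including those based on linkage clustering. Theorem 1 escapes it by using nodes with many children. Such nodes are thus needed for computational reasons even when a shallow binary tree separates the sample well.

### 5.2 The Optimal Order

The *randomized exponential time hypothesis* states that, for some $\kappa>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\kappa\nu})$ (Impagliazzo and Paturi, 2001; Dell et al., 2014).

**Theorem 3** *Assume the randomized exponential time hypothesis. For every $c\ge1$ there is $c'>0$ such that no randomized algorithm running in time $O(\Lambda^c)$ on inputs of length $\Lambda$ has ratio $c'k/\log k$ for all large $k$. This holds even when the coordinates are integers written in unary.*

By Theorems 1 and 3, polynomial time attains every positive constant multiple of $k/\log k$ and, under the hypothesis, no ratio of smaller order.

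## 6. Discussion

The largest geometric margin over all hierarchies can be approximated within $O(k/\log k)$ using only multiclass SVMs and their dual weights. This order is optimal under the randomized exponential time hypothesis. Restricting the output to binary trees makes the problem far harder to approximate.

These are worst-case results, and we have not evaluated the method on real data. Three questions remain open. The first is whether $O(k/\log k)$ can be attained deterministically. The second is whether a ratio polynomial in $R/\gamma^*$ and independent of $k$ can be attained in polynomial time; in our hard samples $R/\gamma^*$ grows with $k$. The third is the optimal ratio when the geometric margin is replaced by the sum-of-squares penalty that Wang et al. (2011) use in computation.

## Appendix A.

This appendix gives the three constructions used for Theorems 2 and 3.

### A.1 From Linear Inequalities to a Sample

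Consider a system of inequalities $a_0+\sum_{j=1}^Na_jz_j\ge0$ with all coefficients in $\{0,\pm1\}$. Suppose that some disjoint nonempty sets of indices are designated as *groups*. Suppose also that, for each group $I$, the system contains $\sum_{i\in I}z_i\le1$ and $z_i+z_{i'}\le1$ for all distinct $i,i'\in I$.

Let $u,u',e_1,\dots,e_N$ be the standard basis of $\mathbb R^{N+2}$. Put $v_j=Ne_j$, and for each inequality $a$ put $v_a=a_0u+\sum_ja_jv_j$. Given an integer $M\ge2$, define two classes $+$ and $-$, and one class for each index $i$ that belongs to a group:
$$
\begin{aligned}
C_+&=\{u+Mu',\ u-Mu'\}\cup\{u+Mv_j:1\le j\le N\},\\
C_-&=\{-u'\}\cup\{-u'-Mv_a: a\text{ in the system}\},\\
C_i&=\{v_i,\ Mv_i,\ u+M(v_i-u)\}.
\end{aligned}
$$

**Lemma 3** *(a) If the system has a solution in $\{0,1\}^N$, then case (i) of Theorem 2 holds.*

*(b) Suppose that a hierarchy has margin $\gamma\ge6N/M$ and that its root has $m$ children. Put $\eta=2/(M\gamma)$. Then some $z\in[-\eta,\infty)^N$ violates each inequality by at most $\eta$ and has, in each group, at most $\min(2/\gamma,m)$ entries larger than $\eta$.*

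### A.2 Recoverable Families of Programs

Divide $\nu=T\ell$ bits into $T$ letters from the alphabet $\Sigma=\{0,1\}^\ell$. A *program* $\phi$ consists of a finite set of states, a start state, and, for each step $i=1,\dots,T$, a map sending a state and a letter to a state. For $a\in\Sigma^i$, write $\phi(a)$ for the state reached after reading $a$.

**Definition 1** *A family $\Psi$ of programs is $(r,K)$-recoverable if the following holds for all lists $L_{j,\psi}$ of at most $r$ states. For each $i\le T$, at most $K$ strings $a\in\Sigma^i$ satisfy $\psi(a_1\cdots a_j)\in L_{j,\psi}$ for all $1\le j\le i$ and all $\psi\in\Psi$.*

This is a prefix version of list recovery in coding theory. Below, $D$ is the number of programs in $\Psi$ and $W$ is the number of states of each.

**Lemma 4** *(a) For each integer $r\ge1$, a family with $D=\ell+1$ and $W=4r$ can be sampled in time polynomial in $T$, $r$ and $|\Sigma|$ so that it is $(r,(4r)^T)$-recoverable with probability at least $15/16$.*

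*(b) Fix an integer $d\ge2$, and let $\ell=1$ and $T=\nu\ge2$. An $(r,4r)$-recoverable family with $r=\Theta(\nu^{d^2})$, $D=\Theta(\nu^{d+1})$ and $W=D^d$ can be constructed deterministically in time polynomial in $\nu$.*

### A.3 From a Formula to Linear Inequalities

Take a 3-CNF formula on $\nu$ variables, with at least one and at most $O(\nu^3)$ clauses, and an $(r,K)$-recoverable family $\Psi$. Let $\Phi$ be the disjoint union of $\Psi$ and two further families.

* **Clause programs.** For each clause, a two-state program records whether the bits read so far satisfy it.
* **Fingerprints.** Choose a prime $p$ with $\nu(K|\Sigma|)^2<p\le2\nu(K|\Sigma|)^2$. For each $t\in\mathbb F_p$, a program maintains $\sum_j\beta_jt^{j-1}\in\mathbb F_p$, where $\beta_1,\beta_2,\dots$ are the bits read so far.

Two distinct strings of equal length collide under fewer than $\nu$ fingerprints. Hence, on any set of at most $K|\Sigma|$ strings of equal length, some fingerprint is injective.

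For each $U\subseteq\Phi$ with $1\le|U|\le3$, let $s=(s_\phi)_{\phi\in U}$ range over the joint states. Introduce variables $\lambda_{i,U}(s)$ for $0\le i\le T$, and $\xi_{i,U}(s,\omega)$ for $1\le i\le T$ and $\omega\in\Sigma$. Regard these as measures and impose the following identities.

1. $\lambda_{0,U}$ is the unit mass at the joint start state.
2. The marginal of $\xi_{i,U}$ on $s$ is $\lambda_{i-1,U}$.
3. The image of $\xi_{i,U}$ under the transition maps of step $i$ is $\lambda_{i,U}$.
4. For nonempty $U'\subset U$, the marginal of $\lambda_{i,U}$ on $U'$ is $\lambda_{i,U'}$.
5. For each clause program $\chi$, $\lambda_{T,\{\chi\}}$ is the unit mass at "satisfied".

Write each scalar equation as two inequalities. For each $1\le i\le T$ and $\psi\in\Psi$, make the $W$ variables of $\lambda_{i,\{\psi\}}$ a group, and add the group inequalities of Section A.1.

The numbers of variables and inequalities are polynomial in $\nu,|\Sigma|,K,D,W$, with absolute exponents. Only grouped variables give rise to classes, so the sample of Section A.1 has
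$$k=TDW+2$$
classes. Let $N$ be the number of variables, let $D'$ be $D$ plus the number of clauses, and put $M_0=8N^2(18D')^T$.

**Lemma 5** *If the formula is satisfiable, then case (i) of Theorem 2 holds for this sample, whether or not $\Psi$ is recoverable. If the formula is unsatisfiable and $\Psi$ is $(r,K)$-recoverable, then every hierarchy with margin $\gamma>M_0/M$ has $\gamma<2/r$ and has more than $r$ children at its root.*

Consistent local marginals are the device of Sherali and Adams (1990). Hardness from short lists without the PCP theorem appears in Barto and Kozik (2022). Extending and pruning a list of prefixes is familiar from the Goldreich–Levin algorithm (Goldreich and Levin, 1989).

## Appendix B.

**Proof of Lemma 1:** Fix $\mathcal H$ and $S$ with $|S|\ge2$. Restrict to $S$ the split at the lowest common ancestor of $S$, discarding empty blocks. At least two blocks remain, and the margin does not decrease. Hence $\sigma(S)\ge\gamma(\mathcal H)$. Conversely, using a best split at every node gives a hierarchy of margin at least $\min_S\sigma(S)$. ∎

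**Proof of Lemma 2:** Take an optimal solution of (1) for $\Pi'$. Give each block of $\Pi$ the function of the block of $\Pi'$ containing it, and subtract the average of these functions. The result is feasible for $\Pi$. A comparison has value zero if its two blocks lie in the same block of $\Pi'$, and value at least $\gamma(\Pi')$ otherwise. Now apply (2). ∎

**Proof of Theorem 1:** We may assume $\gamma^*>0$. Fix $S$, and let $\Pi^*$ be a split of $S$ with margin $\sigma=\sigma(S)$. By Lemma 1, $\sigma\ge\gamma^*$. Denote by $\Pi_m$ the split with $m$ blocks in a run. The initial split refines $\Pi^*$, and if $\Pi_2$ refines $\Pi^*$ then $\Pi_2=\Pi^*$.

(a) In a graph on $m$ vertices with total edge weight one, some pair of vertices is separated only by cuts of weight at least $1/(m-1)$. Suppose otherwise. Repeatedly choose a pair not yet separated, and a cut of weight below $1/(m-1)$ separating it. Each new cut increases the number of cells of the partition generated by the cuts. So at most $m-1$ cuts separate all pairs, and the total edge weight is below one, a contradiction.

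If every merge preserves the property of refining $\Pi^*$, then the run reaches $\Pi^*$. Otherwise, let $\Pi_m$ be the last split that refines $\Pi^*$. The pair merged next lies in two different blocks of $\Pi^*$. Either of these blocks defines a cut separating the pair, and this cut has weight at least $1/(m-1)$. All its edges join different blocks of $\Pi^*$, so Lemma 2 gives $\gamma(\Pi_m)\ge\sigma/(k-1)$. There are at most $k-1$ non-leaf nodes, each requiring at most $k-1$ solutions of (1).

(b) Call a split *good* if its margin is at least $\sigma/\rho$. We claim that if $\Pi_m$ refines $\Pi^*$, then one of $\Pi_m,\dots,\Pi_2$ is good with conditional probability at least $(1-1/\rho)^{m-2}$. This is immediate if $\Pi_m$ is good, which includes the case $m=2$. If $\Pi_m$ is not good, Lemma 2 shows that $\Pi_{m-1}$ refines $\Pi^*$ with probability at least $1-1/\rho$. The claim follows by induction.

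Since $(1-1/\rho)^\rho\ge1/4$ for $\rho\ge2$, a run finds a good split with probability at least $4^{-k/\rho}$. Conditionally on the past, all runs at a given node therefore fail with probability at most $\alpha/k$. A union bound over the nodes gives the guarantee. For $\rho\ge ck/\log k$ we have $4^{k/\rho}\le k^{2/c}$. ∎

**Proof of Lemma 3:** (a) Let $z\in\{0,1\}^N$ be a solution, and put $w=u+N^{-1}\sum_jz_je_j$. Then $\|w\|\le\sqrt2$, $w^Tv_j=z_j$ and $w^Tv_a\ge0$. The function $w^Tx-1/2$ is at least $1/2$ on $C_+$ and on each $C_i$ with $z_i=1$. It is at most $-1/2$ on all other classes. This gives a root split of margin at least $1/(2\sqrt2)>1/3$.

Next, $u^Tx-1/2$ separates $C_+$ from all the $C_i$, and $u'^Tx+1/2$ separates $C_-$ from all the $C_i$. For any set $J$ of grouped indices, $N^{-1}\sum_{i\in J}e_i^Tx-1/2$ separates the $C_i$ with $i\in J$ from the other $C_i$. Each of these splits has margin at least $1/2$. So we may split off $+$ and $-$ at the second level and then halve the remaining sets repeatedly.

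(b) Take an optimal solution of (1) at the root, and write $f_y$ for the function of the block containing class $y$. Every difference $f_y-f_{y'}$ is 1-Lipschitz. It is identically zero if $y$ and $y'$ share a block, and at least $\gamma$ on the convex hull of $C_y$ otherwise. For an affine function $G$, write $G[v]=G(v)-G(0)$.

*Step 1: the classes $+$ and $-$ lie in different blocks.* If they share a block, some class $i$ lies in another. The point
$$\Big(1-\frac2M\Big)(-u')+\frac1M(u+Mu')+\frac1M(u+Mv_i)=v_i+\frac2M(u+u')$$
is in the convex hull of $C_+\cup C_-$. Thus $f_i-f_+$ is at most $-\gamma$ there, while it is at least $\gamma$ at $v_i$. This gives $\gamma\le\sqrt2/M$, contrary to $\gamma\ge6N/M$.

*Step 2: the vector $z$.* Put $F=f_+-f_-$. Then $F(u)\ge\gamma$ and $F(-u')\le-\gamma$. By the Lipschitz property, $F(u)\le2$, $F(-u')\ge-2$ and $F(0)\ge-1$. Since $F\ge0$ on $C_+$ and $F\le0$ on $C_-$,
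$$|F[u']|\le2/M,\qquad F[v_j]\ge-2/M,\qquad F[v_a]\ge-2/M.$$
Also $F[u]+F[u']=F(u)-F(-u')\ge2\gamma$, so $\gamma\le F[u]\le1$. Set $z_j=F[v_j]/F[u]$. Then $z_j\ge-\eta$, and
$$a_0+\sum_ja_jz_j=F[v_a]/F[u]\ge-\eta.$$

*Step 3: each grouped entry is at most $\eta$ or at least $\gamma$.* Call a grouped index $i$ *active* if class $i$ is not in the block of $-$. If $i$ is not active, then $F(Mv_i)\le0$. Hence $F[v_i]\le1/M$ and $z_i\le\eta$.

If $i$ is active, put $H=f_+-f_i$ and $G=f_i-f_-=F-H$. We have $H(v_i)\le0$, so $H(u)\le\|u-v_i\|\le2N$. Since $H\ge0$ on $C_+$, it follows that $|H[u']|\le2N/M$ and $H[v_i]\ge-2N/M$. In particular $|G[u']|\le4N/M$. From $G(v_i)-G(-u')\ge2\gamma$ we obtain
$$G[v_i]\ge2\gamma-4N/M.\tag{3}$$
Therefore $F[v_i]\ge2\gamma-6N/M\ge\gamma$, and $z_i\ge\gamma$.

*Step 4: counting active indices.* The entries of a group sum to at most $1+\eta$, each is at least $-\eta$, and $N\eta\le1/3$. So a group has at most $(1+\eta+N\eta)/\gamma\le2/\gamma$ active indices.

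It remains to show that distinct active indices $i,i'$ of one group lie in different blocks. Suppose they share a block, so that they have the same function $G$. Since $G(-u')\le0\le G(v_i)$, we have $G(u)\le2$ and $G(-u')\ge-2N$. Now $G$ is nonnegative at $u+M(v_{i'}-u)\in C_{i'}$ and nonpositive at $-u'-M(u-v_i-v_{i'})\in C_-$. Hence
$$G[v_{i'}]-G[u]\ge-2/M,\qquad G[u]-G[v_i]-G[v_{i'}]\ge-2N/M.$$
Adding gives $G[v_i]\le4N/M$, whereas (3) gives $G[v_i]\ge8N/M$. Thus a group has at most $m$ active indices. ∎

**Proof of Lemma 4:** (a) Choose independent uniformly random functions $g_1,\dots,g_D:\Sigma\to\{1,\dots,4r\}$. On reading the letter $\omega$, the $t$th program moves to state $g_t(\omega)$.

Fix lists $L_1,\dots,L_D$ of size at most $r$ and a set of $4r$ letters. The probability that $g_t(\omega)\in L_t$ for every $t$ and every letter $\omega$ of the set is at most $4^{-4rD}$. There are at most $2^{4rD}$ choices of lists and $2^{4r\ell}$ choices of the set. The union of these events has probability at most $2^{4r(\ell-D)}\le1/16$. Outside it, any lists allow fewer than $4r$ letters at each step, and hence at most $(4r)^T$ strings.

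(b) We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009), which states the following. Let $E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_Q$, and let $h,d$ be positive integers. For $t\in\mathbb F_Q$ and a polynomial $g$ of degree less than $\nu$, put
$$\Gamma_t(g)=\big((g^{h^j}\bmod E)(t)\big)_{j=0}^{d-1}\in\mathbb F_Q^d.$$
Then every set $A$ of at most $h^d$ such polynomials satisfies
$$\sum_{t\in\mathbb F_Q}|\Gamma_t(A)|\ge\{Q-(\nu-1)(h-1)d\}\,|A|.$$

Choose powers of two $h$ and $Q$ with $\nu^d\le h<2\nu^d$ and $2\nu hd\le Q<4\nu hd$. The polynomial $E$ can be found in deterministic polynomial time (Shoup, 1990). Because $h$ is a power of the characteristic, $\Gamma_t$ is additive, as observed by Cheraghchi (2010). Identify a bit string $a$ with $\sum_ja_jX^{j-1}$. Then $\Gamma_t$ is computed by a program with $Q^d$ states that adds $a_j\Gamma_t(X^{j-1})$ at step $j$.

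On any $h^d$ strings of equal length, one of these $Q$ programs takes at least $h^d/2$ values. The family is therefore $(r,4r)$-recoverable with $r=h^d/4$. ∎

**Proof of Lemma 5:** Given a satisfying assignment, let each $\lambda_{i,U}$ and $\xi_{i,U}$ be the unit mass at the states and letter that the assignment produces. This is a 0-1 solution of the system, so Lemma 3(a) applies.

Now let the formula be unsatisfiable. Suppose that a hierarchy with $m$ children at its root has margin $\gamma>M_0/M$ and that $\min(2/\gamma,m)\le r$. We derive a contradiction.

Since $M_0\ge6N$, Lemma 3(b) gives a vector $z$, with $\eta=2/(M\gamma)$. Replace its negative entries by zero. The $\lambda$'s and $\xi$'s are now nonnegative measures, and each scalar equation holds within $2N\eta$. Hence each of the identities 1–5 holds within $\delta=2N^2\eta$ in the $\ell_1$-norm.

*The lists.* For $\psi\in\Psi$ and $1\le i\le T$, let $L_{i,\psi}$ be the set of states of mass greater than $\eta$ under $\lambda_{i,\{\psi\}}$. It has at most $r$ elements. For a clause program $\chi$, let $L_{T,\chi}=\{\text{satisfied}\}$. Put $\Psi_i=\Psi$ for $i<T$, and let $\Psi_T$ consist of $\Psi$ and the clause programs. For every $\psi\in\Psi_i$, the mass of $\lambda_{i,\{\psi\}}$ outside $L_{i,\psi}$ is at most $\delta$.

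Let $A_0$ contain only the empty string, and define
$$A_i=\{a\in A_{i-1}\times\Sigma:\ \psi(a)\in L_{i,\psi}\text{ for all }\psi\in\Psi_i\}.$$
Recoverability gives $|A_i|\le K$, and unsatisfiability gives $A_T=\varnothing$.

Say that a joint state $s$ of $U$ is *explained* by a set $A$ of strings if some $a\in A$ has $\phi(a)=s_\phi$ for all $\phi\in U$. Let $\Delta_i$ be the maximum, over $1\le|U|\le2$, of the $\lambda_{i,U}$-mass of the states not explained by $A_i$. Identity 1 gives $\Delta_0\le\delta$. We claim that
$$\Delta_i\le(D'+2)(\Delta_{i-1}+5\delta).\tag{4}$$

*Extension.* Put $A'=A_{i-1}\times\Sigma$ and $\Delta'=\Delta_{i-1}+2\delta$. Every transition from a state explained by $A_{i-1}$ leads to a state explained by $A'$. By identities 2 and 3, for $|U|\le2$ the states not explained by $A'$ have $\lambda_{i,U}$-mass at most $\Delta'$.

*Pruning.* Choose a fingerprint $\theta$ that is injective on $A'$. For $\phi\in\Phi$, let $\mathcal E_\phi$ be the event that the joint state of $\{\theta,\phi\}$ is not explained by $A'$. For $\psi\in\Psi_i$, let $\mathcal G_\psi$ be the event that no $a\in A'$ has both $\theta(a)=s_\theta$ and $\psi(a)\in L_{i,\psi}$.

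We have $\mathcal G_\psi\subseteq\mathcal E_\psi\cup\{s_\psi\notin L_{i,\psi}\}$. By identity 4, $\mathcal G_\psi$ therefore has mass at most $\Delta'+2\delta$ under $\lambda_{i,\{\theta,\psi\}}$. It depends only on $s_\theta$, so it has mass at most $\Delta'+3\delta$ under $\lambda_{i,\{\theta\}}$. If no $\mathcal G_\psi$ occurs, injectivity shows that a single $a$ serves for all $\psi$, so $s_\theta\in\theta(A_i)$. Consequently
$$\lambda_{i,\{\theta\}}\{s_\theta\notin\theta(A_i)\}\le D'(\Delta'+3\delta).$$

*Return to pairs.* Let $1\le|U|\le2$ and $V=U\cup\{\theta\}$. Suppose that $s_\theta=\theta(a)$ with $a\in A_i$, and that $\mathcal E_\phi$ fails for each $\phi\in U$. By injectivity, $s_\phi=\phi(a)$ for each $\phi\in U$, so the joint state of $U$ is explained by $A_i$. By identity 4, the exceptional states have $\lambda_{i,V}$-mass at most
$$D'(\Delta'+3\delta)+\delta+2(\Delta'+\delta).$$
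Passing from $V$ to $U$ adds at most $\delta$. The total is at most $(D'+2)(\Delta'+3\delta)$, which proves (4).

Since $6(D'+2)\le18D'$, induction gives $\Delta_T\le(18D')^T\delta$. On the other hand, $A_T$ is empty, so identity 5 gives $\Delta_T\ge1-\delta$. Hence
$$1\le2(18D')^T\delta=\frac{M_0}{M\gamma},$$
contrary to $\gamma>M_0/M$. ∎

**Proof of Theorem 2:** We reduce from 3-SAT. Choose $d\ge2$ with $d^2>(1-\varepsilon)\{1+(d+1)^2\}$, and use the family of Lemma 4(b). Then $k=\Theta(\nu^{1+(d+1)^2})$ and $r=\Theta(\nu^{d^2})$. Thus $r\ge2k^{1-\varepsilon}$ once $\nu$ is large, which padding ensures.

Take $M=rM_02^{k^c}$. This integer has polynomially many bits, so the sample is constructed in polynomial time. By Lemma 5, a satisfiable formula gives case (i). For an unsatisfiable formula, every hierarchy either has margin at most $M_0/M=2^{-k^c}/r$, or has margin below $2/r$ and more than $r$ children at its root. This gives case (ii). ∎

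**Proof of Corollary 1:** Apply Theorem 2 with $\varepsilon/2$ and $c+1$. The margin of the returned hierarchy can be computed to accuracy $2^{-k^{c+1}}$ in polynomial time. For large $k$, either kind of algorithm would then distinguish (i) from (ii). ∎

**Proof of Theorem 3:** Let $T$ be a constant, to be chosen below. Pad the formula so that $T^2$ divides $\nu$, and put $\ell=\nu/T$ and $r=2^{\nu/T^2}$. Use the family of Lemma 4(a), with $K=(4r)^T$, and take $M=rM_0$.

Here $|\Sigma|=2^{\nu/T}$ and $K=4^T2^{\nu/T}$, while $(18D')^T$ is polynomial in $\nu$. All coordinates of the sample are integers of absolute value at most $MN$. So there is an absolute constant $c_0$ such that, for fixed $T$ and large $\nu$, the sample can be written in unary in time $2^{c_0\nu/T}$. Moreover,
$$r\le k=4rT(\ell+1)+2\le10r\nu.$$
Hence $\nu\le T^2\log k$ and $r\ge k/(10T^2\log k)$.

Put $c'=1/(120T^2)$, so that $c'k/\log k\le r/12$. Suppose that an algorithm with ratio $c'k/\log k$ runs in time $O(\Lambda^c)$, and apply it to the sample. By Lemma 5:

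* If the formula is satisfiable, then with probability at least $2/3$ the returned hierarchy has margin at least $4/r$.
* If it is unsatisfiable, then with probability at least $15/16$ every hierarchy has margin below $2/r$.

Computing the returned margin to accuracy $1/(2r)$ therefore decides 3-SAT with bounded error. The total time is $O(2^{c_1c\nu/T})$ for an absolute constant $c_1$. Choosing $T>c_1c/\kappa$ contradicts the hypothesis. ∎
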